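# Optimal node deletion in layered path graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which robots should leave one layer of a layered path graph when their number is prescribed. We assume that every follower initially has a neighbor in the layer above, that the next layer is a path with $n$ nodes, and that each robot of the chosen layer feeds $\ell$ consecutive nodes of this path. If $m\ge1$ robots stay and $m\ell<n$, the algebraic connectivity is maximal precisely when they are as close as possible to the centers of $m$ equal parts of the path. This holds for any common weight on the edges between layers. For fixed $\ell$ and weight, the maximum depends only on $n/m$. It jumps at every rational value of this ratio and varies only by these jumps, and a parity rule decides which end of each jump is attained. A sharp bound in terms of mean from-above degrees follows for all layered path graphs.

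## I. Introduction

The algebraic connectivity of a network [2] governs how fast its agents reach consensus [3]. Yoshise and Yamamoto [1] studied it for layered path graphs, which model formations in which each row of robots follows the row in front. Under a mild condition on adjacent nodes, they proved that node deletion preserves the algebraic connectivity exactly when every remaining follower keeps a neighbor in the layer above.

In this paper, we consider the case in which so many robots must leave a layer that a loss is unavoidable. We ask which robots should stay, and how the best achievable connectivity depends on their number. The first answer is a rounding rule. The second is that the abrupt loss at the threshold of [1] is not isolated: a discontinuity occurs at every rational density of survivors below it. For instance, consider a rectangular formation of any even width, in which each robot feeds the one directly behind it. Keeping half of an intermediate layer gives at best $0.3819\ldots$, whereas keeping one more robot can give more than $0.4384$.

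The problem is related to leader selection and pinning control, for which general eigenvalue bounds are given in [4, 5]. For leaders with infinite gain, there are efficient algorithms on paths and rings [6], and even spacing on a cycle is optimal for a noise criterion [7]. Such leaders cut a path into independent pieces, which the finite weights considered here do not. In the continuous analog studied by Exner [8], exactly equal spacing is always available.

Rounding (Sturmian) sequences are known to be optimal in queueing [9], in the scheduling of observations, where two Möbius maps also appear [10], and for certain tridiagonal determinants [11, 12]. The spectra of Sturmian operators on the whole line are discontinuous at rational slopes [13]. To our knowledge, the exact optimum for a finite path with finite gain has not been determined before, even for $\ell=1$.

### Contribution

The main contribution is a description of all optimal deletions from one layer with fan-out $\ell$ (Definition 3), whenever the survivors are too few to cover the next layer (Theorem 10). This includes the three formations examined in [1]. We also give equations for the two ends of every jump of the optimal value and decide which end is attained (Theorem 13).

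The key step reduces the optimization to one orbit of a reversible circle homeomorphism with a single corner. Khanin and Vul [14] showed that, in translation families of maps with one corner, the rotation number is rational for almost every parameter. Our family is not given in that form, so we include a short proof of the corresponding statement (Proposition 14).

### Paper organization

Section II fixes the notation and recalls two known facts. Section III contains the results and their proofs. Section IV gives examples, and Section V concludes.

## II. Preliminaries

A *layered path graph* $G$ has layers $G_1,G_2,\dots$, where $G_1$ is a single node, the leader. Each layer is a disjoint union of undirected paths, with isolated nodes counted as paths. Every other edge is directed from a layer to the next one. The *from-above degree* $d^\downarrow(v)$ is the number of edges entering $v$ from the layer above.

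Edges within layers have weight $1$, and edges between layers have a fixed weight $\gamma>0$. The setting of [1] is $\gamma=1$. The algebraic connectivity $\lambda_2(L_G)$ is the second smallest eigenvalue of the in-degree Laplacian $L_G$.

Let $P_n$ be the path on $\{1,\dots,n\}$. For $f\in\mathbb Z_{\ge0}^n$, let $\alpha(f)$ be the smallest eigenvalue of
$$H_f=L_{P_n}+\gamma\operatorname{diag}(f).$$
By the Perron–Frobenius theorem, it is simple, has a positive eigenvector, and is strictly increasing in each $f_k$. Moreover,
$$\gamma\min_k f_k\le\alpha(f)\le\frac\gamma n\sum_k f_k. \tag{1}$$

The next fact follows from the block triangular form of $L_G$, which does not depend on $\gamma$.

**Fact 1** ([1, Proposition 5 and Theorem 6]). *$\lambda_2(L_G)$ is the minimum of $\alpha(d^\downarrow|_P)$ over the path components $P$ of the layers $G_i$, $i\ge2$.*

We also use classical properties of circle maps.

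**Fact 2** (Poincaré, Denjoy; see [15]). *Let $F$ be an increasing homeomorphism of $\mathbb R$ with $F(t+1)=F(t)+1$, and let $\omega=\lim_j F^j(0)/j$ be its rotation number.*

1. *For integers $j,k$ with $j\omega\ne k$, the function $F^j(t)-t-k$ has everywhere the sign of $j\omega-k$. If $\omega$ is rational, there are points that are periodic modulo $1$, and at each of them this function vanishes whenever $j\omega=k$.*
2. *Suppose that $F$ is piecewise $C^2$ with derivative bounded away from zero, and that $\omega$ is irrational. Then the one-sided derivatives of $F^q$ are bounded above and away from zero, uniformly over the denominators $q$ of the continued fraction convergents of $\omega$.*

Throughout, we put
$$\sigma=\frac{\gamma+\sqrt{\gamma^2+4}}2,\qquad \lambda_*=2+\gamma-\sqrt{\gamma^2+4}.$$
Thus $\sigma-1/\sigma=\gamma$, $\ \lambda_*=2-2/\sigma$, and $0<\lambda_*<\min\{2,\gamma\}$.

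## III. Results

We first show that optimal survivors never feed a common node. We then encode the remaining choices by a circle map. The main results are Theorem 10, which gives the optimal deletions, and Theorem 13, which describes the jumps of the optimal value.

### A. Layers with a fan-out

Fix $\ell\ge1$. A *window* is a set of $\ell$ consecutive nodes of $P_n$, identified with its indicator vector.

**Definition 3** (Fan-out). A layer $G_i$, $i\ge2$, has *fan-out* $\ell$ if

1. $G_{i+1}$ is a path $P_n$,
2. the out-neighborhood in $G_{i+1}$ of each node of $G_i$ is contained in a window, and
3. each window is the out-neighborhood of exactly one node of $G_i$.

The formations $G_{\rm sq1}$, $G_{\rm tri}$ and $G_{\rm sq2}$ of [1] have fan-out $1$, $2$ and $3$, respectively.

Suppose that every follower of $G$ has $d^\downarrow\ge1$. For a nonempty $S\subseteq V(G_i)$, let $G_S$ be obtained by deleting the other nodes of $G_i$, and let $f_S$ list the resulting from-above degrees on $G_{i+1}$. Every other path component has $\alpha\ge\gamma$, with equality in the second layer. Hence
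$$\lambda_2(L_{G_S})=\min\{\gamma,\alpha(f_S)\}. \tag{2}$$

Let $m=\#S$. If $m\ell\ge n$, the survivors can cover $P_n$ and nothing is lost. We therefore assume $m\ell<n$ and write
$$z=n-m\ell\ge1,\qquad \omega=z/m=n/m-\ell.$$

### B. Algebraic connectivity with overlapping windows

We work with the ratios $r_k=u_{k+1}/u_k$ of positive solutions of
$$u_{k+1}+u_{k-1}=(2-\lambda+\gamma f_k)u_k. \tag{3}$$

**Lemma 4.** *Let $r_0,\dots,r_n>0$ satisfy $r_0=r_n=1$ and*
$$r_k+1/r_{k-1}\le 2-\lambda+\gamma f_k\qquad(1\le k\le n). \tag{4}$$
*Then $\alpha(f)\ge\lambda$, with equality if and only if all of (4) are equalities. For $\lambda=\alpha(f)$, such ratios exist.*

*Proof.* Define $u\in\mathbb R^n$ by $u_1=1$ and $u_{k+1}=r_ku_k$. Then (4) says that $H_fu\ge\lambda u$ entrywise. Taking the inner product with the positive eigenvector proves the first claim. The ratios of that eigenvector give the second. ∎

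**Lemma 5.** *If $\sum_kf_k<n$, then $\alpha(f)<\lambda_*$.*

*Proof.* Otherwise, the ratios for $\lambda=\alpha(f)$ satisfy
$$r_k+1/r_{k-1}\le\sigma+1/\sigma+\gamma(f_k-1).$$
Put $e_k=\sum_{j\le k}(f_j-1)$. We claim that $r_k<\sigma+\gamma e_k$. This is true for $k=0$. If it is true for $k-1$, then
$$r_k<\sigma+\gamma(f_k-1)+\frac{\gamma e_{k-1}}{\sigma(\sigma+\gamma e_{k-1})}.$$
The denominator is at least $1$ when $e_{k-1}\ge0$, and lies in $(0,1]$ when $e_{k-1}\le-1$. In both cases the fraction is at most $\gamma e_{k-1}$, which proves the claim. Since $e_n\le-1$, we obtain $1=r_n<1/\sigma$, a contradiction. ∎

**Lemma 6.** *Let $m\ell<n$. If $f$ maximizes $\alpha$ among sums of $m$ windows, with repetitions allowed, then its windows are disjoint.*

*Proof.* Take the ratios for $\lambda=\alpha(f)$. By Lemma 5,
$$r_k+1/r_{k-1}>\sigma+1/\sigma+\gamma(f_k-1). \tag{5}$$
Call $k$ *rising* if $r_k>\sigma$, and *falling* if $r_{k-1}<1/\sigma$. From (5) and $r_0=r_n=1$ we find:

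- If $f_k\ge2$, then $k$ is rising or falling.
- If $k$ is rising, then $k<n$, and $k+1$ is rising provided $f_{k+1}\ge1$.
- If $k$ is falling, then $k>1$, and $k-1$ is falling provided $f_{k-1}\ge1$.

Suppose that two of the windows, $[h,e]$ and $[h',e']$, satisfy $h\le h'\le e$. We move them as follows, writing the new vector as $f'_k=f_k+\varepsilon_k-\varepsilon_{k-1}$.

1. If $h'$ is rising, move the second window one step right. Then $\varepsilon=-1$ on $[h',e']$.
2. Otherwise, if $e$ is falling, move the first window one step left. Then $\varepsilon=1$ on $[h-1,e-1]$.
3. Otherwise, $h'$ is falling and $e$ is rising. Make both moves. Then $\varepsilon=1$ on $[h-1,h'-1]$ and $\varepsilon=-1$ on $[e,e']$.

In each case $\varepsilon$ vanishes elsewhere. By the observations above, the moved windows stay in $P_n$. Also, $\varepsilon_k=1$ only where $r_k<1/\sigma$, and $\varepsilon_k=-1$ only where $r_k>\sigma$.

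Hence $r'_k=r_k+\gamma\varepsilon_k$ is positive and $r'_0=r'_n=1$. We have $r_kr_k'<1$ when $\varepsilon_k=1$, and $r_kr'_k>1$ when $\varepsilon_k=-1$. Therefore
$$\frac1{r'_k}=\frac1{r_k}-\frac{\gamma\varepsilon_k}{r_kr'_k}<\frac1{r_k}-\gamma\varepsilon_k\qquad\text{whenever }\varepsilon_k\ne0.$$
Thus $r'$ and $f'$ satisfy (4) with at least one strict inequality. This gives $\alpha(f')>\alpha(f)$, a contradiction. ∎

### C. A circle map for disjoint windows

For disjoint windows, $f$ is a word in the blocks $0$ and $1^\ell$. Fix $0<\lambda<\lambda_*$, and define $\phi\in(0,\pi/2)$ and $\eta>0$ by
$$2\cos\phi=2-\lambda,\qquad 2\cosh\eta=2+\gamma-\lambda.$$
Equation (3) becomes $r_k=T_{f_k}(r_{k-1})$, where
$$T_0(r)=2\cos\phi-1/r,\qquad T_1(r)=2\cosh\eta-1/r.$$

Each $r>0$ has a unique *phase* $x$, given by
$$r=R(x):=\frac{\cos\phi(x+\frac12)}{\cos\phi(x-\frac12)},\qquad |x|<\frac\pi{2\phi}-\frac12.$$
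Here $R'<0$ and $R(-x)=1/R(x)$. As long as the ratios stay positive, $T_0$ acts by $x\mapsto x+1$.

Similarly, each $r\in(e^{-\eta},e^\eta)$ equals $\cosh\eta(s-\frac12)/\cosh\eta(s+\frac12)$ for a unique $s\in\mathbb R$, and $T_1$ acts by $s\mapsto s-1$. Computing $(1-r)/(1+r)$ in both coordinates gives
$$x=g(s):=\frac1\phi\arctan(c\tanh\eta s),\qquad c=\frac{\tanh(\eta/2)}{\tan(\phi/2)}.$$
The function $g$ is odd, and
$$g'(s)=\frac{c\eta/\phi}{\cosh^2\eta s+c^2\sinh^2\eta s}$$
is strictly decreasing in $|s|$. The range of $g$ is $(-b,b)$, where $R(b)=e^{-\eta}$. Since $e^{-\eta}<1/\sigma<\cos\phi=R(\frac12)$, we have $b>\frac12$.

Define a decreasing involution $J$ of $(-b,b)$, and a function $K$, by
$$J(g(s))=g(\ell-s),\qquad K(x)=x+J(x).$$
A window then acts on phases by
$$x\longmapsto -J(x)=x-K(x).$$
The function $K(g(s))=g(s)+g(\ell-s)$ is strictly increasing for $s<\ell/2$, strictly decreasing for $s>\ell/2$, and tends to $0$ at both ends. We extend $K$ by zero outside $(-b,b)$ and set
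$$F(t)=F_\lambda(t)=t+\max_{a\in\mathbb Z}K(a-t). \tag{6}$$
These definitions also make sense at $\lambda=\lambda_*$, where $b=\frac12$. The map $F_\lambda(t)$ is jointly continuous on $(0,\lambda_*]\times\mathbb R$.

For $\lambda<\lambda_*$, the function $J(x)-x$ decreases from $2b>1$ to $-2b$. So there is a unique $\xi$ with $J(\xi)=\xi+1$. Put $I=[\xi,\xi+1]$. Then $J(I)=I$ and $2\xi+1=K(\xi)>0$.

**Lemma 7.** *Let $0<\lambda<\lambda_*$.*

1. *An integer $a$ attains the maximum in (6) if and only if $a-t\in I$. This is also equivalent to $|t+F(t)-2a|\le1$.*
2. *$F$ is an increasing homeomorphism with $F(t+1)=F(t)+1$ and $F^{-1}(t)=-F(-t)$. It is smooth, with positive derivative, on each closed interval between consecutive points of $\mathbb Z-\xi$. We call these points corners.*
3. *Let $t_j=F^j(t_0)$, and choose integers $a_j$ with $a_j-t_{j-1}\in I$. Then $a_1\le a_2\le\cdots$, and the word*
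$$1^\ell\,0^{a_2-a_1}\,1^\ell\,0^{a_3-a_2}\cdots \tag{7}$$
*carries a positive solution of (3). This solution enters the $j$-th window with phase $a_j-t_{j-1}$ and leaves it with phase $a_j-t_j$.*

*Proof.* The function $K$ takes equal values at the ends of $I$, larger values inside, and smaller values outside. Since $I$ has length one, the first equivalence follows, and
$$F(t)=a+J(a-t)\qquad\text{when }a-t\in I.$$
This gives the monotonicity and smoothness. It also gives $F(t)-a\in I$, so that
$$F(-F(t))=-a+J(F(t)-a)=-t.$$
The strictly increasing function $t+F(t)$ equals $2a-1$ at $t=a-\xi-1$ and $2a+1$ at $t=a-\xi$. This proves the second equivalence.

For the last part,
$$a_{j+1}-a_j=(a_{j+1}-t_j)+(t_j-a_j)\ge2\xi>-1.$$
A window takes the phase $a_j-t_{j-1}$ to $a_j-t_j$. The following zeros raise it in unit steps to $a_{j+1}-t_j$. All these phases lie in $(-b,b)$, so all ratios are positive. ∎

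### D. Optimal node deletion

For a sum of $m$ disjoint windows, let $a_j$ be the number of zeros to the left of the $j$-th window.

**Definition 8** (Centered pattern). Such a sum is *centered* if
$$|a_j-(j-\tfrac12)\omega|\le\tfrac12\qquad(1\le j\le m). \tag{8}$$
Equivalently, the midpoint of the $j$-th window is within $\frac12$ of $\frac12+(j-\frac12)\frac nm$. This point is the center of the $j$-th of $m$ equal parts of $[\frac12,n+\frac12]$.

Since $\omega>0$, any integers satisfying (8) obey $0\le a_1\le\dots\le a_m\le z$, and hence define a centered pattern.

**Proposition 9.** *For $m,z\ge1$, the equation $F_\lambda^m(0)=z$ has exactly one root in $(0,\lambda_*)$. This root depends on $(m,z)$ only through $\omega=z/m$; denote it by $\mu(\omega)$. Moreover:*

1. *every centered pattern $f$ has $\alpha(f)=\mu(\omega)$;*
2. *$F_\lambda^m(0)-z$ has the sign of $\mu(\omega)-\lambda$;*
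3. *$\mu$ is strictly decreasing on the positive rationals.*

*Proof.* As $\lambda\downarrow0$, we have $F^m(0)\ge K(0)=g(\ell)\to\infty$. At $\lambda=\lambda_*$, we have $F(t)=J(-t)$ for $|t|<\frac12$. Then $F$ preserves $(-\frac12,\frac12)$, and $F^m(0)<z$. Hence a root exists.

Let $\lambda$ be any root, and put $t_j=F^j(0)$. The point $0$ is periodic modulo $1$, and the rotation number is $\omega$. For $k\in\mathbb Z$, Lemma 7(2) gives $k-t_{j-1}=F^{1-j}(k)$. Applying the increasing map $F^{j-1}$, and then Fact 2(1), we find
$$\operatorname{sgn}(t_{j-1}+t_j-k)=\operatorname{sgn}\big(F^{2j-1}(0)-k\big)=\operatorname{sgn}\big((2j-1)\omega-k\big).$$
Taking $k=2a\pm1$ and using Lemma 7(1), we obtain
$$a-t_{j-1}\in I\iff|a-(j-\tfrac12)\omega|\le\tfrac12. \tag{9}$$

Thus Lemma 7(3) applies to every centered pattern $f$. The initial zeros take the phase from $0$ to $a_1$. The final zeros take it from $a_m-t_m$ to $z-t_m=0$. Since $R(0)=1$, Lemma 4 gives $\alpha(f)=\lambda$.

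Centered patterns do not depend on $\lambda$, so the root is unique. Part 2 follows by continuity. A root for $(m,z)$ is also a root for $(km,kz)$, so it depends only on $\omega$. Part 3 follows from part 2 by writing two rationals with a common denominator. ∎

We can now prove the first main result.

**Theorem 10.** *Let $G$ be a layered path graph in which every follower has $d^\downarrow\ge1$. Let $G_i$ have fan-out $\ell$, with $G_{i+1}=P_n$, and let $1\le m<n/\ell$. Then every $S\subseteq V(G_i)$ with $\#S=m$ satisfies*
$$\lambda_2(L_{G_S})\le\mu(n/m-\ell),$$
*and the following statements are equivalent:*

*(a) equality holds;*

*(b) the nodes of $S$ feed $m$ disjoint windows that form a centered pattern.*

*In particular, the optimal sets do not depend on $\gamma$. Write $n/m-\ell=p/q$ in lowest terms. There are $2^{\gcd(m,n)}$ optimal sets if $p$ and $q$ are both odd, and there is exactly one otherwise.*

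*Proof.* Let $f$ maximize $\alpha$ among all sums of $m$ windows, and put $\lambda=\alpha(f)$. By Lemmas 5 and 6, we have $0<\lambda<\lambda_*$ and the windows are disjoint.

The ratios of Lemma 4 satisfy $r_k<e^\eta$, by induction from $r_0=1$ and $r_k\le T_1(r_{k-1})$. Reversing the path gives $r_k>e^{-\eta}$. All phases therefore lie in $(-b,b)$. Define
$$t_0=0,\qquad t_j=t_{j-1}+K(a_j-t_{j-1}).$$
The phase after the $j$-th window is $a_j-t_j$, and the final phase is $z-t_m=0$. Since $t_j\le F(t_{j-1})$ and $F$ is increasing,
$$z=t_m\le F^m(0).$$
Proposition 9 gives $\lambda\le\mu(\omega)$. Centered patterns attain $\mu(\omega)$, so in fact $\lambda=\mu(\omega)$ and $t_m=F^m(0)$. As $F$ is strictly increasing, this forces $t_j=F(t_{j-1})$ for every $j$. By Lemma 7(1) and (9), $f$ is centered.

If a node of $S$ feeds only part of a window, completing that window strictly increases $\alpha$. Together with (2) and $\mu(\omega)<\gamma$, this proves the bound and the equivalence.

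Finally, (8) allows two values of $a_j$ exactly when $(2j-1)p/q$ is an odd integer. This requires $p$ and $q$ to be odd, and then it happens for $m/q=\gcd(m,n)$ indices $j$. ∎

The case $\ell=1$ gives a bound that needs no fan-out assumption. Using $\mu$ for $\ell=1$, put
$$\Lambda(\delta)=\mu(1/\delta-1)\qquad\text{for rational }0<\delta<1,$$
and set $\Lambda(0)=0$ and $\Lambda(\delta)=\gamma$ for $\delta\ge1$.

**Corollary 11.** *Let $G$ be any layered path graph with at least two layers, and let $\delta_i$ be the mean from-above degree of $G_i$. Then*
$$\lambda_2(L_G)\le\min_{i\ge2}\Lambda(\delta_i).$$
*Equality holds for some layered path graph with the same layer sizes and the same $\delta_i$.*

*Proof.* We have $\lambda_2(L_G)\le\gamma$, since $d^\downarrow\le1$ on $G_2$. If $\delta_i<1$, some component of $G_i$ has mean degree at most $\delta_i$. Its degree vector is a sum of windows of length one. The bound follows from the proof of Theorem 10, the monotonicity of $\Lambda$, and Fact 1.

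For equality, make each layer a path. Use a centered pattern when $0<\delta_i<1$, and a pattern without zeros when $\delta_i\ge1$. ∎

For layered path graphs, this is the sharp form of the mean-degree bound $\gamma\delta_i$ in (1), which appears for general grounded Laplacians in [4] and [5, Theorem 7].

### E. Jumps of the optimal algebraic connectivity

We return to arbitrary $\ell$. For $0<\lambda<\lambda_*$, let $\varrho(\lambda)$ be the rotation number of $F_\lambda$. It is positive because $F(t)-t\ge2\xi+1$.

For rational $\omega$, Proposition 9 gives $\varrho(\lambda)\ge\omega$ when $\lambda\le\mu(\omega)$, and $\varrho(\lambda)\le\omega$ when $\lambda\ge\mu(\omega)$. Write $\mu(\omega\pm)$ for one-sided limits along the rationals. It follows that, for every real $\omega>0$,
$$\varrho(\lambda)=\omega\iff\mu(\omega+)\le\lambda\le\mu(\omega-), \tag{10}$$
with $\varrho>\omega$ to the left of this interval and $\varrho<\omega$ to its right. In particular, $\mu(0+)=\lambda_*$, and $\mu(\omega)\to0$ as $\omega\to\infty$.

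For $p/q>0$ in lowest terms, consider the word of length $N=p+q\ell$
$$w=w_{p/q}=\prod_{j=1}^q1^\ell\,0^{\lfloor jp/q\rfloor-\lfloor(j-1)p/q\rfloor},$$
and the polynomial
$$\Delta_{p/q}(\lambda)=\operatorname{tr}(M_N\cdots M_1),\qquad M_k=\begin{bmatrix}2-\lambda+\gamma w_k&-1\\1&0\end{bmatrix}.$$
Its leading term is $(-\lambda)^N$. The roots of $\Delta_{p/q}-2$ are the eigenvalues of the symmetric $N$-periodic problem (3), so they are real. By the Perron–Frobenius theorem, a root with a positive periodic solution is the smallest one.

In Lemma 7(3), there are two choices of $a_j$ exactly when $t_{j-1}$ is a corner. Always taking the larger one gives the *upper* word (7), and always taking the smaller one gives the *lower* word.

The upper choices $a_1,\dots,a_{q+1}$ remain valid for $t$ slightly to the right of $t_0$, and the lower choices for $t$ slightly to its left. For such $t$,
$$R(a_{q+1}-F^q(t))=T(R(a_1-t)), \tag{11}$$
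where $T$ is the composition of the maps $T_0,T_1$ along the letters preceding window $q+1$. Suppose there are $N$ such letters. Since $T_0'(r)=T_1'(r)=r^{-2}$, differentiation gives
$$(F^q)'(t_0\pm)=\Big(\frac{u_0}{u_N}\Big)^2\frac{R'(a_1-t_0)}{R'(a_{q+1}-t_q)}, \tag{12}$$
with the upper word for $+$ and the lower word for $-$.

**Lemma 12.** *Let $t_0$ be a fixed point of $\Phi=F^q-p$. The upper and lower words are repetitions of cyclic shifts of $w_{p/q}$. Their positive solutions satisfy $u_{k+N}=\kappa_\pm u_k$, where*
$$\Phi'(t_0\pm)=\kappa_\pm^{-2},\qquad \Delta_{p/q}(\lambda)=\kappa_\pm+1/\kappa_\pm. \tag{13}$$
*If the orbit contains a corner, then $\kappa_-=1/\kappa_+=\beta$, where $\beta>1$ is determined by*
$$\beta-\frac1\beta=\gamma\,\frac{\sinh\ell\eta}{\sinh\eta}.$$

*Proof.* By Fact 2(1), the points $t_j-k$ are ordered like the integers $jp-kq$. The two choices of $a_{j+1}$ are $\lfloor t_j+\xi\rfloor+1$ and $\lceil t_j+\xi\rceil$. Each therefore has the form $\lfloor(jp+h)/q\rfloor$, with an integer $h$ independent of $j$. This proves the claim about the words.

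The phases are periodic, so $u_{k+N}=\kappa_\pm u_k$. Then (13) follows from (12) and $\det M_k=1$.

An orbit containing a corner meets exactly one in each period. There, the lower word has $1^\ell0$ where the upper word has $01^\ell$. Both blocks take the phase $\xi$ to $-\xi$.

Number the sites of these blocks $1,\dots,\ell+1$. Let $u$ and $v$ be the respective solutions, normalized by $u_1=v_1=1$, so that also $u_0=v_0$. Since $R(-\xi)=1/R(\xi)$, the solution $v$ is proportional to the mirror image of $u$. Hence, with $\beta=u_{\ell+1}$, we have $v_{\ell+1}=1/\beta$.

The difference $u-v$ vanishes at site $1$, equals $\gamma$ at site $2$, and solves (3) with $f_k=1$ for $2\le k\le\ell$. This gives the formula for $\beta-1/\beta$.

The rest of the period is common to both words, so $\kappa_-/\kappa_+=\beta^2\ne1$. By (13), $\kappa_-\kappa_+=1$, and the claim follows. ∎

**Theorem 13.** *Let $\omega=p/q>0$ be in lowest terms, and put $\lambda^-=\mu(\omega+)$ and $\lambda^+=\mu(\omega-)$. Then $\lambda^-<\lambda^+$, and the following hold.*

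1. *$\lambda^+$ is the smallest root of $\Delta_{p/q}(\lambda)=2$.*
2. *With $\eta$ evaluated at $\lambda^-$,*
$$\Delta_{p/q}(\lambda^-)=\sqrt{4+\gamma^2\,\frac{\sinh^2\ell\eta}{\sinh^2\eta}}.$$
*For $\ell=1$, $\lambda^-$ is the smallest real root of $\Delta_{p/q}(\lambda)=\sqrt{4+\gamma^2}$.*
3. *$\mu(\omega)=\lambda^-$ if $p$ and $q$ are both odd, and $\mu(\omega)=\lambda^+$ otherwise.*

*Proof.* By (10), Fact 2(1) and continuity, $\Phi$ has a fixed point at both $\lambda^\pm$. Moreover, $\Phi\le\mathrm{id}$ at $\lambda^+$ and $\Phi\ge\mathrm{id}$ at $\lambda^-$.

*Part 1.* At $\lambda^+$, a fixed point satisfies $\Phi'(t_0+)\le1$. By Lemma 12, its orbit contains no corner. Hence $\Phi$ is differentiable at $t_0$, with $\Phi'(t_0)=1$. So $\kappa_\pm=1$, and there is a positive periodic solution.

*Part 2.* At $\lambda^-$, suppose that the orbit of a fixed point contains no corner. By (11), $\Phi$ is then locally conjugate to $T$ by the increasing map $t\mapsto R(a_1-t)$. The map $T$ is strictly concave, being a composition of increasing, strictly concave maps. It cannot touch the diagonal from above at an interior point, which is a contradiction.

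The orbit therefore contains a corner, and Lemma 12 gives the formula. In particular, $\lambda^-\ne\lambda^+$. The statement for $\ell=1$ follows because $\Delta_{p/q}$ is decreasing on $(-\infty,\lambda^+]$.

*Part 3.* Let $p$ and $q=2h+1$ be odd, and take $\lambda=\lambda^-$. The corner $\tau=-\xi$ satisfies $F^q(\tau)=\tau+p$ and $F(\tau)=1-\tau$. For $y=F^{-h}(\tau)$, Lemma 7(2) gives
$$y+p=F^{h+1}(\tau)=F^h(1-\tau)=1-y.$$
Thus the periodic point $y=(1-p)/2$ is an integer. Hence $F^q(0)=p$, which means $\lambda^-=\mu(\omega)$.

If $p$ or $q$ is even, the centered pattern for $(m,z)=(q,p)$ is unique, so it equals its mirror image. Its positive eigenvector is then symmetric, and extends to a periodic solution of (3). By (9), this is the solution attached to the orbit of $0$ at $\lambda=\mu(\omega)$. Lemma 12 gives $\Delta_{p/q}(\mu(\omega))=2$. Since $\mu(\omega)\le\lambda^+$, part 1 gives equality. ∎

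The jumps account for the whole variation of $\mu$. The proof bounds a trace using two consecutive periods, a device associated with Gordon [16].

**Proposition 14.** *For every $\ell\ge1$ and $\gamma>0$,*
$$\sum_{\omega\in\mathbb Q,\ \omega>0}\big(\mu(\omega-)-\mu(\omega+)\big)=\lambda_*.$$

*Proof.* By (10), it suffices to show that
$$Z=\{\lambda\in(0,\lambda_*):\varrho(\lambda)\notin\mathbb Q\}$$
has measure zero. Fix $\lambda\in Z$, and put $\omega=\varrho(\lambda)$.

Let $0<p/q<\omega<p'/q'$ be consecutive convergents with $q'>q$. No fraction with denominator less than $q+q'$ lies strictly between them. For the orbit of $t_0=-\xi$, Fact 2(1) therefore gives
$$\lfloor t_j+\xi\rfloor=\lfloor j\omega\rfloor=\lfloor jp/q\rfloor\qquad(0\le j\le2q).$$
So the upper word begins with two copies of $w_{p/q}$. By the Cayley–Hamilton theorem,
$$\Delta_{p/q}(\lambda)=\frac{u_0}{u_N}+\frac{u_{2N}}{u_N}.$$
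Apply (12) and Fact 2(2) at $t_0$ and at $t_q$. Since $|R'|$ is bounded above and away from zero on $I$, we obtain $\Delta_{p/q}(\lambda)\le C$, with $C$ independent of the convergent.

Let $\lambda^\pm$ be the ends of the jump at $p/q$, so that $\lambda<\lambda^-<\lambda^+$. The polynomial $\Delta_{p/q}-2$ has only real roots, of which $\lambda^+$ is the smallest. It is therefore convex on $(-\infty,\lambda^+]$, and Theorem 13 gives
$$\frac{\lambda^+-\lambda^-}{\lambda^+-\lambda}\ge\frac{\Delta_{p/q}(\lambda^-)-2}{\Delta_{p/q}(\lambda)-2}\ge\frac{\sqrt{4+\gamma^2}-2}{C}.$$

The intervals $[\lambda^-,\lambda^+]$ for different convergents are disjoint, so their lengths tend to zero. The inequality then forces $\lambda^+\to\lambda$. Each of these intervals misses $Z$ and fills at least a fixed fraction of $[\lambda,\lambda^+]$. Thus no point of $Z$ is a density point of $Z$, and Lebesgue's density theorem completes the proof. ∎

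**Remark 15.** For $\ell=1$, the function $\Lambda$ jumps at every rational $\delta\in(0,1)$. It takes the lower value when the reduced denominator of $\delta$ is even, and the upper value when it is odd. The loss of full coverage studied in [1] corresponds to one further jump, from $\lambda_*$ to $\gamma$, at $\delta=1$.

## IV. Examples

Throughout this section, $\gamma=\ell=1$.

### A. Optimal survivors

The formation $G_{\rm sq1}$ of [1] has $n=5$, and its second layer is $v_2,\dots,v_6$. Theorem 10 gives the following deletions. Each agrees with the largest value listed in [1, Fig. 3] for that number of removed nodes.

| $m$ | Centers | Pattern | Removed | $\lambda_2$ |
|---|---|---|---|---|
| 4 | $9/8,\ 19/8,\ 29/8,\ 39/8$ | 11011 | $v_4$ | 0.6972 |
| 3 | $4/3,\ 3,\ 14/3$ | 10101 | $v_3,v_5$ | 0.5188 |
| 2 | $7/4,\ 17/4$ | 01010 | $v_2,v_4,v_6$ | 0.3249 |
| 1 | $3$ | 00100 | $v_2,v_3,v_5,v_6$ | 0.1392 |

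For $n=2m$, every center lies halfway between two nodes. The optimal patterns are then all $2^m$ concatenations of $01$ and $10$. Thus the unevenly spaced pattern $01100110$ is exactly as good as $01010101$.

### B. The effect of one robot

At $\delta=\frac12$, we have $\omega=1$ and $\Delta_{1/1}(\lambda)=(2-\lambda)(3-\lambda)-2$. Theorem 13 gives
$$\Lambda(\tfrac12)=\frac{3-\sqrt5}2,\qquad\Lambda(\tfrac12+)=\frac{5-\sqrt{17}}2.$$
These are the values quoted in the introduction. However wide the formation is, one robot beyond half a layer improves the optimum by more than $14\%$. The same computation gives the first three rows below, and the last row follows from Remark 15.

| $\delta$ | $\Lambda(\delta-)$ | $\Lambda(\delta)$ | $\Lambda(\delta+)$ |
|---|---|---|---|
| $1/3$ | 0.2434 | 0.2679 | 0.2679 |
| $1/2$ | 0.3820 | 0.3820 | 0.4384 |
| $2/3$ | 0.5617 | 0.5858 | 0.5858 |
| $1$ | 0.7639 | 1 | 1 |

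## V. Conclusions

For a layer with fan-out $\ell$ whose survivors cannot cover the next layer, all optimal deletions have been determined. They are given by a rounding rule that does not depend on the weight between layers. The optimal algebraic connectivity is a pure jump function of the density of survivors, and the case $\ell=1$ gives the sharp mean-degree bound for every layered path graph. Simultaneous deletions from adjacent layers also cut the receiving paths. Corollary 11 still bounds the outcome in that case, but the optimal choice is not determined here.
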